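# Minimax error bounds for the network function-on-scalar Lasso with one observation per vertex

Claude

*Autonomous unpublished manuscript*

**Abstract:** The network function-on-scalar Lasso (NFL) estimates $p$ coefficient functions at each of the $n$ vertices of a graph from one response curve per vertex. Its published error bound assumes a restricted eigenvalue condition that no design satisfies when $p\ge2$. For Gaussian errors and independent, nondegenerate sub-Gaussian design rows with bounded entries, we replace that condition by an explicit inequality on the cuts of the graph. We then study coefficients in an $\ell_\gamma$ ball with bounded total variation. Suppose that $0<\gamma\le1$, the error covariance is fixed, $\log p\gtrsim\log^2n$, and the radii lie in a stated nondegenerate range. Then, on every weighted graph, suitably tuned NFL is minimax optimal up to a constant factor for squared estimation error. The rate has a term that persists without noise, and we determine its order. For exactly sparse coefficients the bounds match under an additional condition on small cuts. We also obtain optimal rates on paths with polynomially many predictors, and for a class of bounded coefficients on planar grids.

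**Keywords:** function-on-scalar regression; network Lasso; minimax rate; block-diagonal design; graph cuts

**Mathematics Subject Classification:** 62R10, 62J07, 62C20

## 1. Introduction

Function-on-scalar regression explains a response curve by scalar predictors. When all subjects share a sparse vector of coefficient functions, Barber, Reimherr and Schill [2] showed that a Lasso can handle exponentially many predictors. Sha and Li [1] gave each subject its own coefficients and tied them together by a network penalty in the spirit of [3]. Their estimator, the network function-on-scalar Lasso (NFL), recovers $np$ functions from $n$ curves.

Theorem 1 of [1] bounds the prediction error and the $\ell_1$ error of NFL. It assumes a restricted eigenvalue condition for a block-diagonal matrix with one row per block. This condition fails whenever $p\ge2$ (Remark 1), because one observation cannot separate two predictors at a vertex. A usable guarantee has to draw its information from the graph.

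Neighbouring problems are better understood. For denoising, where $p=1$ and the design is the identity, optimal or nearly optimal rates are known on grids and bounded-degree trees [4–6]. For vertex-specific regression, Jung and Tran [7] assume a network compatibility condition, and Li and Sang [8] fuse coefficients along a spanning tree. Richards, Negahban and Rebeschini [9] treat sparse coefficients with many observations per vertex. Tyagi [10] permits very few observations per vertex, with a quadratic penalty and no sparsity. Klopp and Pensky [11] give a minimax theory for sparse coefficients that vary smoothly in one variable. We know of no earlier matching bounds for sparse coefficients on a general graph with one observation per vertex, even for scalar responses.

Under the design and error assumptions of Section 3, our contributions are as follows.

(1) We bound the prediction, $\ell_1$, $\ell_2$ and total variation errors of NFL for every weighted graph and every $p$, under a condition on cuts (Theorem 1). The main step is a lower bound for the block-diagonal design (Proposition 1).

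(2) We show that NFL is minimax up to constants on every weighted graph over $\ell_\gamma$ classes, $0<\gamma\le1$, in the high-dimensional regime (3.5) and for nondegenerate radii (Theorem 2). The same holds for exact sparsity when the graph has no new bottleneck in a specified range of set sizes.

(3) For bounded coefficients we weaken the cut condition (Theorem 3). This gives an optimal rate for a piecewise constant regime on the planar grid.

The noise-free term in our rate is a network analogue of the kernel diameter of Raskutti, Wainwright and Yu [12]. We bound it below by the Gelfand width estimates of [13]. Chaining in the largest row norm for block-diagonal matrices comes from [14, 15]. We combine it with cut counting [16] to build nets that lose no logarithm in regime (3.5).

Section 2 defines the model, Section 3 states the results, and Section 4 evaluates them on three networks. Section 5 concludes. The general proofs are in the Appendix.

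## 2. The NFL model

### 2.1. Preliminaries

Let $\mathcal H\neq\{0\}$ be a separable real Hilbert space. We write $\|\cdot\|$ for the Hilbert norm on $\mathcal H^k$ or $\mathbb R^k$, and for the operator norm. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=\{1,\dots,n\}$ with weights $\omega_{ij}>0$. It need not be connected. Conditions and maxima over $A$ refer to all nonempty $A\subseteq\mathcal V$. The total weight of the edges with exactly one endpoint in $A$ is $w(A)$. Put

$$\ell=\log(en),\qquad L=\log(enp).$$

An array $\beta\in\mathcal H^{np}$ has rows $\beta^i\in\mathcal H^p$ and columns $\beta_d\in\mathcal H^n$. For a positive pair $a=(a_1,a_2)$ define

$$\|\beta\|_1=\sum_{i,d}\|\beta^i_d\|,\qquad \mathrm{TV}(\beta)=\sum_{(i,j)\in\mathcal E}\omega_{ij}\sum_d\|\beta^i_d-\beta^j_d\|,\qquad P_a(\beta)=a_1\|\beta\|_1+a_2\mathrm{TV}(\beta).$$

The same notation applies to real arrays and to single columns. Thus $P_a(\mathbf 1_A)=a_1|A|+a_2w(A)$.

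Call $a$ *admissible* if $P_a(\mathbf 1_A)\ge\sqrt{|A|}$ for all $A$. Let $Q_a$ be the matrix with rows $a_1e_i^\top$ for $i\in\mathcal V$ and $a_2\omega_{ij}(e_i-e_j)^\top$ for $(i,j)\in\mathcal E$. Let $\varrho$ be the least number such that, for every admissible $a$, some matrix $F$ with $F^\top Q_a=I_n$ has all rows of norm at most $\varrho$. This is a variant of the inverse scaling factor of [4].

**Lemma 1.** *Every weighted graph has $\varrho^2\le32\ell$. The path with unit weights has $\varrho^2\le8$.*

### 2.2. The estimator and the parameter classes

We observe

$$y_i=(Z\beta^\star)_i+\varepsilon_i,\qquad (Z\beta)_i=\sum_{d=1}^px_{id}\beta^i_d,\qquad i=1,\dots,n.$$

For $\alpha=(\alpha_1,\alpha_2)$, the NFL estimator of [1] is any

$$\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathcal H^{np}}\ \tfrac12\|y-Z\beta\|^2+P_\alpha(\beta).\tag{2.1}$$

For $0\le\gamma\le1$ and $q,V>0$, let

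$$\Theta_\gamma(q,V)=\Big\{\beta:\ \sum_{i,d}\|\beta^i_d\|^\gamma\le q,\ \ \mathrm{TV}(\beta)\le V\Big\}.$$

We use the conventions $0^0=0$ and $1/0=\infty$. So $\gamma=0$ means at most $q$ nonzero coefficient functions, as in [1].

## 3. Theoretical properties of NFL

### 3.1. Statistical guarantees

**Assumption 1.** The errors are independent centered Gaussian elements of $\mathcal H$ with covariance operator $\Sigma\ne0$, and are independent of $X=(x_{id})$.

**Assumption 2.** The rows $x_i$ of $X$ are independent. For some $K\ge1$ and all unit $v\in\mathbb R^p$, $\mathbb E\exp\{(x_i^\top v)^2/K^2\}\le2$ and $\mathbb E(x_i^\top v)^2\ge K^{-2}$.

**Assumption 3.** $|x_{id}|\le M$ for all $i,d$, where $M\ge1$.

**Remark 1.** Assumption 5 of [1] requires $\|Zz\|^2\ge cn\|z\|^2$, for some $c>0$, whenever $\|z_{S^c}\|_1\le3\|z_S\|_1$ and $|S|\le q$. Let $p\ge2$ and $q\ge1$. Choose $(v_1,v_2)\ne0$ with $x_{11}v_1+x_{12}v_2=0$, and $\phi\in\mathcal H\setminus\{0\}$. Let $z^1_1=v_1\phi$ and $z^1_2=v_2\phi$, with all other entries zero, and let $S$ index the larger entry. Then $z$ lies in the cone and $Zz=0$. Hence that assumption holds for no design.

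**Remark 2.** Without Assumption 3, one may condition on $\max|x_{id}|\le M=C(K)\sqrt L$, an event of probability at least $1-e^{-L}$. The rows stay independent and satisfy Assumption 2 with $2K$. Theorems 1 and 3 therefore cover Gaussian designs at a logarithmic cost. Optimality up to constants is claimed only for bounded $M$.

Define

$$\bar\lambda^2=\|\Sigma\|L+\varrho^2(\operatorname{tr}\Sigma+\|\Sigma\|\ell),\qquad \psi(m)=\max\Big\{\min(M\sqrt m,\sqrt L),\ \frac{\ell}{\sqrt L}\Big\}.$$

Note that $\psi\le\sqrt L$. The next result takes the place of the restricted eigenvalue condition.

**Proposition 1.** *Let Assumptions 2–3 hold, and let $P_a(\mathbf 1_A)\ge\psi(|A|)$ for all $A$. There is a constant $C_*$, depending only on $K$, such that with probability at least $1-e^{-L}$,*

$$\|\Delta\|\le C_*\big(\|Z\Delta\|+P_a(\Delta)\big)\qquad\text{for all }\Delta\in\mathcal H^{np}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $C_0,C_1\ge1$, depending only on $K$, with the following property. Suppose that $\alpha_1,\alpha_2,B>0$ satisfy*

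$$\alpha_1|A|+\alpha_2w(A)\ge C_0\big\{M\bar\lambda\sqrt{|A|}+B\psi(|A|)\big\}\qquad\text{for all }A.\tag{3.1}$$

*Then there is a set $\mathcal X$ of designs, with $\mathbb P(X\in\mathcal X)\ge1-e^{-L}$, such that the following holds. For every $X\in\mathcal X$ and every $\beta^\star$ with*

$$\sum_{i,d}\min\{\alpha_1^2,\alpha_1\|\beta^{\star i}_d\|\}\le B^2,\qquad \alpha_2\mathrm{TV}(\beta^\star)\le B^2,\tag{3.2}$$

*with probability at least $1-e^{-L}$ over the errors, every solution of (2.1) has error $\Delta=\widehat\beta-\beta^\star$ satisfying*

$$\|Z\Delta\|^2+\|\Delta\|^2+\alpha_1\|\Delta\|_1+\alpha_2\mathrm{TV}(\Delta)\le C_1B^2.\tag{3.3}$$

For a $q$-sparse $\beta^\star$ with $\alpha_2\mathrm{TV}(\beta^\star)\le\alpha_1^2q$, we may take $B=\alpha_1\sqrt q$. Under (3.1) this gives $\|Z\Delta\|\le C\alpha_1\sqrt q$ and $\|\Delta\|_1\le C\alpha_1q$, bounds on the two quantities studied in [1]. The condition in [1] becomes harder to meet as $\alpha_2$ grows, whereas (3.1) becomes easier.

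### 3.2. Minimax optimality

As in [1], the risk is evaluated at a fixed design. The randomness of $X$ serves only to show that most designs are good. Put $\lambda^2=\operatorname{tr}\Sigma+\|\Sigma\|L$ and $k_A=\max\{1,|A|/L\}$. The *noise term* is

$$N=\max_A\ \min\Big\{q\Big(\frac{\lambda^2}{|A|}\Big)^{1-\gamma/2},\ \frac{\lambda V\sqrt{|A|}}{w(A)}\Big\}.$$

For $\gamma>0$ the *design term* is

$$D=\max_A\ k_A|A|\,\min\Big\{\Big(\frac q{k_A|A|}\Big)^{1/\gamma},\ \frac V{k_Aw(A)}\Big\}^2,$$

and we set $R^-=R^+=N+D$. For $\gamma=0$ let $\Gamma(r)=\max_{|A|\le r}(|A|\wedge L)/w(A)^2$, with $\Gamma(r)=0$ for $r<1$, and set

$$R^-=N+V^2\,\Gamma\big(\sqrt{q/2}\big),\qquad R^+=N+V^2\,\Gamma\big(2C_0\sqrt{qL}\big).\tag{3.4}$$

**Theorem 2.** *Let $\mathcal G$ be any weighted graph. Below, $p_0$ is an absolute constant, and $c,C>0$ depend only on $K,M,\gamma$.*

*(a) Let Assumption 1 hold, $p\ge\max(n^2,p_0)$ and $\lambda^2\le N\le\lambda^2\sqrt p$. For every fixed design with $|x_{id}|\le M$ and every estimator $\widetilde\beta$,*

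$$\sup_{\beta^\star\in\Theta_\gamma(q,V)}\mathbb P\big(\|\widetilde\beta-\beta^\star\|^2\ge cR^-\big)\ge\tfrac14.$$

*If $R^-=\infty$, this holds with any finite number in its place.*

*(b) Let Assumptions 1–3 hold, $R^+<\infty$, and*

$$L\ge\ell^2,\qquad L\|\Sigma\|\ge\ell\operatorname{tr}\Sigma.\tag{3.5}$$

*Take $B^2=CR^+$, $\alpha_1=(B^2/q)^{1/(2-\gamma)}$ and $\alpha_2=B^2/V$. Then Theorem 1 applies to every $\beta^\star\in\Theta_\gamma(q,V)$ and gives $\|\widehat\beta-\beta^\star\|^2\le C_1CR^+$.*

*(c) For $\gamma=0$, part (b) holds without (3.5) if $R^+$ is replaced by $\ell R^+$.*

For $\gamma>0$, under the conditions of (a) and (b), the minimax squared error is therefore of order $N+D$ on every graph, and NFL attains it. For $\gamma=0$ the bounds match whenever the two values of $\Gamma$ in (3.4) are comparable.

The lower bound uses coefficients that are constant on one set $A$ and zero elsewhere. So the whole network problem is no harder, up to a constant, than its hardest subproblem of this form, in which the set is known.

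### 3.3. Bounded coefficients

The design term can come from large coefficients on a few vertices. A bound on the rows of $\beta^\star$ removes $B$ from the cut condition.

**Theorem 3.** *Let Assumptions 1–3 hold. There are constants $C_2,C_3$, depending only on $K$, with the following property. Let $\tau>0$, $B^2\ge\tau^2L$, and*

$$\alpha_1|A|+\alpha_2w(A)\ge C_2M\big(\bar\lambda+\tau\sqrt{L+\varrho^2\ell}\,\big)\sqrt{|A|}\qquad\text{for all }A.\tag{3.6}$$

*Then, with the same probabilities as in Theorem 1, for every $\beta^\star$ satisfying (3.2) and $\max_i\|\beta^{\star i}\|\le\tau$,*

$$\|Z\Delta\|^2+\sum_i\min\{\|\Delta^i\|^2,\tau^2\}+\alpha_1\|\Delta\|_1+\alpha_2\mathrm{TV}(\Delta)\le C_3B^2.$$

*Projecting each $\widehat\beta^i$ onto the centered ball of radius $\tau$ gives an estimator with squared error at most $4C_3B^2$.*

## 4. Rates on three networks

In this section $\gamma=0$ and $q=sn$ with $s\ge1$, so $s$ bounds the average number of active predictors per vertex. Edges have unit weight, Assumptions 1–3 hold, and constants depend on $K$ and $M$.

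**Scenario 1: Separate groups.** This is the graph structure used in the grouped simulations of [1]. Suppose that $\beta^\star$ is constant on each connected component, and that each component has at least $n_0\ge2C_0\sqrt{qL}$ vertices. Take $\alpha_1=2C_0M\bar\lambda/\sqrt{n_0}$ and $B=\alpha_1\sqrt q$. Sets with $|A|\ge n_0$ satisfy (3.1) through its first term. All other sets have $w(A)>0$. Hence, for every large enough $\alpha_2$, Theorem 1 gives $n^{-1}\|\Delta\|^2\le C\bar\lambda^2s/n_0$.

**Scenario 2: The path.** Let $p\ge\max(n^4,p_0)$, $2L^2\le sn$ and $4C_0^2sL<n$. For every $\Sigma$ and $V$, without (3.5), the minimax squared error per vertex is of order

$$\frac{\lambda^2s}n+s^{1/3}\Big(\frac{\lambda^2V}n\Big)^{2/3}+\frac{V^2L}n,\tag{4.1}$$

and NFL attains it.

For the upper bound, Lemma 1 gives $\bar\lambda\le3\lambda$, and every set with $|A|\le2C_0\sqrt{qL}$ has $w(A)\ge1$. Since $\psi\le\sqrt L$, the proof of Theorem 2(b) applies with $B^2=C(N+V^2L)$. For the lower bound, $\lambda^2s\le N\le\lambda^2q$, so Theorem 2(a) applies. An end segment of length $\lfloor L\rfloor$ gives $\Gamma(\sqrt{q/2})\ge L/2$.

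It remains to evaluate $N$. It is the larger of $\lambda^2s$ and $\max_{m<n}\min\{\lambda^2q/m,\lambda V\sqrt m\}$. The two inner terms cross at $m_*=(\lambda q/V)^{2/3}$, with value $(\lambda^4V^2q)^{1/3}$. This value is at most $\lambda^2s$ if $m_*\ge n$, and at most $V^2$ if $m_*<1$. This proves (4.1).

**Scenario 3: The $\sqrt n\times\sqrt n$ grid.** Assume (3.5), $p\ge\max(n^4,p_0)$ and $sL\le cn$ with $c$ small. Sets with $|A|\le n/2$ satisfy $w(A)\ge\sqrt{|A|}$ [17], and singletons have $w(A)\le4$. Hence both values of $\Gamma$ in (3.4) are of order one, and $\lambda^2s\le N\le2\lambda^2s+\lambda V$. The minimax squared error is thus of order $\lambda^2s+V^2$, and NFL attains it.

Now put $\tau^2=\|\Sigma\|$ and $V=\tau\sqrt{sn}$. This is the variation of $s$ coefficient functions that each jump by $\tau/\sqrt s$ across a line. The rate just found shows that the error per vertex cannot be made small relative to $\tau^2$. If we also require $\max_i\|\beta^{\star i}\|\le\tau$, the minimax squared error per vertex becomes of order

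$$\tau^2\sqrt{sL/n},$$

and projected NFL attains it.

For the upper bound take $B^2=C\tau^2\sqrt{snL}$, $\alpha_1=B/\sqrt q$ and $\alpha_2=B^2/V$. The second term in (3.6) handles $|A|\le n/2$, and the first handles larger sets. For the lower bound apply Lemma 3 of the Appendix to a square of $m\in[\sqrt{snL}/4,\sqrt{snL}]$ vertices, with $k=\lfloor\sqrt{sn/L}\rfloor$ and $t=\frac\tau4(L/(sn))^{1/4}$. Then $t\le\lambda/\sqrt m$. The arrays belong to the class because $km\le q$, $4\sqrt m\,kt\le V$ and $kt^2\le\tau^2$. Finally, $kmt^2\asymp\tau^2\sqrt{snL}$.

## 5. Conclusions

With one observation per vertex, the error of NFL is controlled by the sizes and boundary weights of vertex sets. In the regime of Theorem 2 with $\gamma>0$, these quantities determine the minimax rate on every weighted graph.

Three limitations remain. The optimal tuning uses $q$, $V$ and the noise level. For exact sparsity, the bounds can differ on graphs with a bottleneck of size between $\sqrt{q/2}$ and $2C_0\sqrt{qL}$. Outside regime (3.5), the bound in Theorem 2(c) has an extra factor $\log(en)$, and we do not improve the specialised denoising results [4–6].

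## Appendix

Gaussian concentration, Bernstein's inequality, symmetrization and contraction are used in their standard forms [18]. For $f\in\mathbb R^n$ let $A_t=\{f>t\}$ if $t>0$ and $A_t=\{f<t\}$ if $t<0$. The coarea formula states that

$$f=\int\operatorname{sgn}(t)\mathbf 1_{A_t}\,dt,\qquad P_a(f)=\int P_a(\mathbf 1_{A_t})\,dt.\tag{A.1}$$

For admissible $a$ it follows that

$$\|f\|\le P_a(f).\tag{A.2}$$

Applying this to $i\mapsto\|f_i\|$ extends it to $f\in\mathcal H^n$.

### Proof of Lemma 1

The duality step follows the idea behind oblivious routing [19]. The trace estimate adapts heat kernel arguments of Li and Yau [20] and Grigor'yan [21].

**Part 1.** Fix an admissible $a$ and write $Q=Q_a$. For a strictly positive probability vector $\mu$ on the rows of $Q$, set $\Lambda=Q^\top\operatorname{diag}(\mu)^{-1}Q$. The matrix $F=\operatorname{diag}(\mu)^{-1}Q\Lambda^{-1}$ satisfies $F^\top Q=I$ and $\sum_e\mu_e\|F_e\|^2=\operatorname{tr}\Lambda^{-1}$.

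The sum $\sum_e\mu_e\|F_e\|^2$ is convex in $F$ and linear in $\mu$. Every probability vector is at most twice a strictly positive one. By the minimax theorem it therefore suffices to prove $\operatorname{tr}\Lambda^{-1}\le16\ell$.

**Part 2.** Let $\nu_i=\sum_{e:Q_{ei}\ne0}\mu_e$, so that $\sum_i\nu_i\le2$. By (A.2) and Cauchy–Schwarz,

$$\|g\|^2\le\min\{1,\nu(\operatorname{supp}g)\}\;g^\top\Lambda g.\tag{A.3}$$

In particular $\Lambda\succeq I$. Since $\Lambda$ is a weighted Laplacian plus a positive diagonal, $W=e^{-t\Lambda}$ is symmetric and entrywise nonnegative, with row sums at most one.

Let $W_i$ be its $i$th row, $b_i=\|W_i\|^2$ and $g_i=(W_i-b_i/4)_+$. Then

$$\|g_i\|^2\ge b_i/2,\qquad \nu(\operatorname{supp}g_i)\le4(W\nu)_i/b_i,\qquad g_i^\top\Lambda g_i\le W_i^\top\Lambda W_i.$$

These follow respectively from $(z-h)_+^2\ge z^2-2hz$ for $z,h\ge0$, from Markov's inequality, and from the fact that truncation increases neither absolute values nor differences. So (A.3) gives $b_i^2\le8(W\nu)_i\,W_i^\top\Lambda W_i$.

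Put $\vartheta(t)=\operatorname{tr}e^{-2t\Lambda}=\sum_ib_i$. We have $\sum_iW_i^\top\Lambda W_i=-\vartheta'/2$ and $\sum_i(W\nu)_i\le2$. Cauchy–Schwarz yields $\vartheta^2\le-8\vartheta'$, hence $\vartheta(t)\le\min(n,8/t)$. Also $\vartheta(t)\le8e^{-2(t-1)}$ for $t\ge1$, because $\Lambda\succeq I$. Therefore

$$\operatorname{tr}\Lambda^{-1}=2\int_0^\infty\vartheta\,dt\le2(1+8\log n+4)\le16\ell.$$

**Part 3.** Consider the path. If $a_1\ge1/2$, use the vertex rows $e_i^\top/a_1$ and zero edge rows. Otherwise put $m=\lfloor1/(4a_1^2)\rfloor\ge1/(8a_1^2)$. Admissibility for $\mathcal V$ gives $m\le n/4$, and admissibility for $\{1,\dots,m\}$ gives $a_2\ge\sqrt m/2$.

Split the path into intervals with lengths in $[m,2m)$. Each $f_i$ is the mean of $f$ over its interval plus a combination of the differences within that interval, with coefficients in $[-1,1]$. This defines $F$. Its vertex rows have squared norm at most $1/(a_1^2m)\le8$, and its edge rows at most $2m/a_2^2\le8$. □

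### The noise

**Lemma 2.** *Let Assumption 1 hold, let $a$ be admissible, and fix $X$ with $|x_{id}|\le M$. Then $Y=\sup\{\langle\varepsilon,Z\Delta\rangle:P_a(\Delta)\le1\}$ satisfies $\mathbb EY\le CM\bar\lambda$ and $\mathbb P(Y>CM\bar\lambda)\le e^{-L}$, with $C$ absolute.*

*Proof.* We have $Y=\max_dY_d$, where $Y_d=\sup_{P_a(f)\le1}\sum_ix_{id}\langle\varepsilon_i,f_i\rangle$. Writing $f=F^\top Q_af$ gives $Y_d\le\max_e\|\sum_iF_{ei}x_{id}\varepsilon_i\|$. There are at most $n^2$ rows $e$. Each sum is distributed as $\varepsilon_1$ times a scalar of size at most $M\varrho$. By Gaussian concentration,

$$\mathbb EY_d\le M\varrho\big(\sqrt{\operatorname{tr}\Sigma}+2\sqrt{\|\Sigma\|\ell}\big).$$

By (A.2), the process defining $Y_d$ has variance at most $M^2\|\Sigma\|$. Hence $\mathbb P(Y_d>\mathbb EY_d+M\sqrt{2\|\Sigma\|u})\le e^{-u}$. A union bound over $d$, and integration of the tail, finish the proof. □

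### Proof of Proposition 1

Write $P=P_a$. Constants depend only on $K$. Arrays are real until Part 6, and $\|\Delta\|_\infty=\max_i\|\Delta^i\|$.

**Part 1: Nets for one column.** We show that for $0<\eta\le1$, the set $\{f\in\mathbb R^n:P(f)\le1\}$ is covered by at most $e^{7L/\eta}$ sup-norm balls of radius $\eta/\sqrt L$.

We use the following theorem [16]. In a weighted graph with $n'$ vertices and minimum cut $\kappa>0$, at most $(n')^{2j}$ cuts have weight at most $j\kappa$, for each integer $j\ge1$.

Give the edges of $\mathcal G$ the weights $a_2\omega_{ij}$, and join a new vertex to every old vertex with weight $a_1$. The cut weights of this graph are the numbers $P(\mathbf 1_A)$, so $\kappa\ge\ell/\sqrt L$. Since $n+1\le e^\ell$,

$$\sum_Ae^{-6\ell P(\mathbf 1_A)/\kappa}\le\sum_{j\ge1}e^{2(j+1)\ell-6j\ell}\le\tfrac14.$$

A vector $g\in\mathbb Z^n$ is determined by the list of its nonempty signed level sets $\{g\ge j\}$ and $\{g\le-j\}$, $j\ge1$. By (A.1), $P(g)$ is the sum of their cut weights. Summing over all finite lists gives

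$$\sum_{g\in\mathbb Z^n}e^{-6\ell P(g)/\kappa}\le\sum_{r\ge0}2^{-r}=2.$$

So at most $2e^{6T\sqrt L}$ integer vectors have $P(g)\le T$.

Let $h=\eta/\sqrt L$ and $g_i=\lfloor f_i/h+U\rfloor$, with a single uniform $U\in[0,1)$. Then $\|f-hg\|_\infty\le h$ and $\mathbb EP(g)=P(f)/h$. Some realization has $P(g)\le1/h$. There are at most $2e^{6L/\eta}\le e^{7L/\eta}$ such vectors.

**Part 2: Nets for arrays.** Define the norm

$$\|\Delta\|_*=\sum_d\max\{P(\Delta_d),\sqrt L\,\|\Delta_d\|_\infty\},$$

and let $\mathcal T$ be its unit ball. We construct maps $\pi_k$ on $\mathcal T$, for $k\ge0$, such that $\pi_0=0$ and

$$|\pi_k(\mathcal T)|\le e^{30L2^k},\qquad \sum_{k\ge0}\sqrt{2^kL}\,\|\Delta-\pi_k\Delta\|_\infty\le C\quad(\Delta\in\mathcal T).\tag{A.4}$$

Order the columns of $\Delta$ by decreasing contribution to $\|\Delta\|_*$. Let $\theta_j$ be the least integer power of two that is at least both $1/p$ and the $j$th contribution. Put $\theta_j=0$ for $j>p$. The sequence is nonincreasing, $\sum_j\theta_j\le4$, and each term has at most $p$ possible values.

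To form $\pi_k\Delta$, replace the $j$th column by zero if $j\ge2^k$. Otherwise replace it by $\theta_j$ times a center from Part 1, with $\eta=(j/2^k)^{3/4}$, that approximates the column divided by $\theta_j$. Counting column labels, scales and centers gives

$$\log|\pi_k(\mathcal T)|\le\sum_{j<2^k}\big\{2\log p+7L(2^k/j)^{3/4}\big\}\le30L2^k.$$

The error satisfies $L\|\Delta-\pi_k\Delta\|_\infty^2\le\sum_j\theta_j^2\min\{1,(j/2^k)^{3/2}\}$. Group the indices into ranges $2^l\le j<2^{l+1}$. The series in (A.4) is then at most

$$\sum_{l\ge0}2^{l/2}\theta_{2^l}\sum_{k\ge0}2^{k/2}\min\{1,2^{3(l+1-k)/4}\}\le C\sum_{l\ge0}2^l\theta_{2^l}\le8C.$$

**Part 3: Increments.** For fixed arrays $v,v'$ and $u\ge1$, with probability at least $1-3e^{-u}$,

$$|\langle Zv,Zv'\rangle-\mathbb E\langle Zv,Zv'\rangle|\le C\sqrt u\,\|v\|_\infty\big(\|Zv'\|+\|v'\|\big).\tag{A.5}$$

We separate the large coordinates, as is usual for product processes [22]. Let $I$ index the $\min(n,\lceil u\rceil)$ rows of $v'$ with the largest norms. By Assumption 2 and the exponential Markov inequality, $\sum_{i\in I}(Zv)_i^2\le Cu\|v\|_\infty^2$ with probability at least $1-e^{-u}$. By Cauchy–Schwarz, the part of the inner product over $I$ is then at most $C\sqrt u\|v\|_\infty\|Zv'\|$ in absolute value. Its expectation is at most $C\sqrt u\|v\|_\infty\|v'\|$ in absolute value.

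For $i\notin I$ we have $\|v'^i\|\le\|v'\|/\sqrt u$. The products $(Zv)_i(Zv')_i$ are independent, with sub-exponential norms $b_i\le C\|v\|_\infty\|v'^i\|$. With probability at least $1-2e^{-u}$, Bernstein's inequality bounds the absolute value of their centered sum by

$$C\Big(\sqrt{u\textstyle\sum_{i\notin I} b_i^2}+u\max_{i\notin I} b_i\Big)\le C\sqrt u\,\|v\|_\infty\|v'\|.$$

This proves (A.5).

**Part 4: Chaining.** Fix $r\ge1$ and let $\mathcal T_r=\{\Delta\in\mathcal T:\|\Delta\|\le r\}$. Replace each point of $\pi_k(\mathcal T)$ by a nearest point of $\mathcal T_r$ in $\|\cdot\|_\infty$. On $\mathcal T_r$ this at most doubles the distances in (A.4), and it keeps $\pi_0=0$.

Put $\Psi(\Delta)=\|Z\Delta\|^2-\mathbb E\|Z\Delta\|^2$ and $\Psi^*=\sup_{\mathcal T_r}|\Psi|<\infty$. For $k\ge1$ apply (A.5) with $u=50L2^k$ to every pair

$$v=\pi_k\Delta-\pi_{k-1}\Delta,\qquad v'=\pi_k\Delta+\pi_{k-1}\Delta.$$

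There are at most $e^{45L2^k}$ such pairs. So all these inequalities hold together with probability at least $1-3\sum_{k\ge1}e^{-5L2^k}\ge1-e^{-L}$.

For such a pair, the left side of (A.5) is $|\Psi(\pi_k\Delta)-\Psi(\pi_{k-1}\Delta)|$. Moreover $\|v'\|\le2r$ and $\|Zv'\|\le2(\Psi^*+K^2r^2)^{1/2}$. Since $\pi_k\Delta\to\Delta$, summing over $k$ with (A.4) gives $\Psi^*\le C(r+\sqrt{\Psi^*})$. Hence $\Psi^*\le C'r$, with $C'$ independent of $r$.

Choose $r=\max(1,2K^2C')$. Every $\Delta\in\mathcal T$ with $\|\Delta\|=r$ then has $\|Z\Delta\|^2\ge r^2/(2K^2)$. For an arbitrary array, either $\|\Delta\|\le r\|\Delta\|_*$ or $r\Delta/\|\Delta\|\in\mathcal T$. In both cases

$$\|\Delta\|\le\sqrt2K\|Z\Delta\|+r\|\Delta\|_*.\tag{A.6}$$

**Part 5: Small level sets.** Apply (A.1) to each column and write $\Delta=\Delta'+\Delta''$, where $\Delta'$ collects the level sets with $M^2|A_t|\le L$. These satisfy $M\|\mathbf 1_{A_t}\|\le P(\mathbf 1_{A_t})$, so $M\sum_d\|\Delta'_d\|\le P(\Delta)$. Thus both $\|\Delta'\|$ and $\|Z\Delta'\|$ are at most $P(\Delta)$.

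The other level sets have $P(\mathbf 1_{A_t})\ge\sqrt L$, so $\|\Delta''\|_*\le P(\Delta)$. Applying (A.6) to $\Delta''$ gives

$$\|\Delta\|\le\sqrt2K\|Z\Delta\|+(1+\sqrt2K+r)P(\Delta).$$

**Part 6: Functional coefficients.** We use classical Gaussian randomization. Given $\Delta\in\mathcal H^{np}$, let $\zeta$ be a standard Gaussian vector in the span of its entries, and put $\Delta^\zeta=(\langle\zeta,\Delta^i_d\rangle)_{i,d}$. Apply the last inequality to $\Delta^\zeta$ and take $L^2$ norms in $\zeta$. We have $\mathbb E_\zeta\|\Delta^\zeta\|^2=\|\Delta\|^2$ and $\mathbb E_\zeta\|Z\Delta^\zeta\|^2=\|Z\Delta\|^2$. Minkowski's inequality gives $\mathbb E_\zeta P(\Delta^\zeta)^2\le P(\Delta)^2$. So the same inequality holds for $\Delta$. □

### Proof of Theorem 1

**Part 1.** By (3.1), the pair $\alpha/(C_0M\bar\lambda)$ is admissible. For large $C_0$, Lemma 2 gives $\langle\varepsilon,Z\Delta\rangle\le P_\alpha(\Delta)/2$ for all $\Delta$, with probability at least $1-e^{-L}$. On this event, optimality of $\widehat\beta$ yields

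$$\|Z\Delta\|^2+P_\alpha(\Delta)\le2\{P_\alpha(\Delta)+P_\alpha(\beta^\star)-P_\alpha(\widehat\beta)\}.$$

Put $m_{id}=\min(\|\Delta^i_d\|,\|\beta^{\star i}_d\|)$ and $U^2=\sum_{i,d} m_{id}^2$. By the triangle inequality, the expression in braces is at most $2\alpha_1\sum m_{id}+2\alpha_2\mathrm{TV}(\beta^\star)$.

Let $S=\{(i,d):\|\beta^{\star i}_d\|>\alpha_1\}$. By (3.2), $\alpha_1^2|S|\le B^2$ and $\alpha_1\sum_{S^c}m_{id}\le B^2$. Cauchy–Schwarz on $S$ now gives

$$\|Z\Delta\|^2+P_\alpha(\Delta)\le4BU+8B^2.\tag{A.7}$$

**Part 2.** Let $\mathcal X$ be the set of designs that satisfy Assumption 3 and the conclusion of Proposition 1 for $a=\alpha/(C_0B)$. Since $U\le\|\Delta\|$, for $X\in\mathcal X$ we have

$$\|\Delta\|\le C_*\|Z\Delta\|+\frac{C_*}{C_0}\big(4\|\Delta\|+8B\big).$$

If $C_0\ge8C_*$, then $\|\Delta\|\le2C_*\|Z\Delta\|+2B$. Substitution in (A.7) gives $\|Z\Delta\|^2+P_\alpha(\Delta)\le8C_*B\|Z\Delta\|+16B^2$. Hence $\|Z\Delta\|\le CB$, and (3.3) follows. □

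### A testing bound

**Lemma 3.** *Let Assumption 1 hold and $p\ge\max(n^2,p_0)$, and fix $X$ with $|x_{id}|\le M$. Let $|A|=m$, let $1\le k\le\sqrt p$ be an integer, and let $0<t\le\lambda/\sqrt m$. Consider the arrays $\beta^i=u\,\mathbf 1_A(i)$, where $u\in\mathcal H^p$ has at most $k$ nonzero entries, each of norm at most $t$. For every estimator there is such an array at which the squared error is at least $ckmt^2/M^2$ with probability at least $1/4$. Here $c$ is absolute.*

*Proof.* Averaging the rows of an estimator over $A$ gives $\widetilde u$ with $\|\widetilde\beta-\beta\|^2\ge m\|\widetilde u-u\|^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenfunctions $\phi_j$. Put $h=t/(4M\lambda)$, so that $h^2M^2m\le1/16$. At least one of the following two cases occurs.

**Case 1: $\operatorname{tr}\Sigma\ge\lambda^2/2$.** We use Assouad's method. Choose a finite $J$ with $\sum_{j\le J}\sigma_j\ge\lambda^2/4$. Let $u_d=h\sum_{j\le J}\xi_{dj}\sqrt{\sigma_j}\,\phi_j$ for $d\le k$, with independent uniform signs $\xi_{dj}$, and $u_d=0$ otherwise. Then $\|u_d\|\le t$.

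Two laws that differ in one sign have Kullback–Leibler divergence $2h^2\sum_{i\in A}x_{id}^2\le1/8$. By Pinsker's inequality, the sign of $\langle\widetilde u_d,\phi_j\rangle$ is wrong with probability at least $3/8$. So the proportion of wrong signs, weighted by $\sigma_j$, is at least $1/8$ with probability at least $1/4$. On that event $\|\widetilde u-u\|^2\ge kh^2\lambda^2/32$.

**Case 2: $\sigma_1L\ge\lambda^2/2$.** We use Fano's method. Take $k$ disjoint blocks of $b=\lfloor p/k\rfloor$ predictors. In each block independently, choose a predictor and a sign uniformly, and give that predictor the value $\pm h\sqrt{\sigma_1L}\,\phi_1$. By independence of the signs, the mutual information between $u$ and $y$ satisfies

$$I\le\mathbb E\|Z\beta\|^2/(2\sigma_1)\le kL/32.$$

A fixed guess is correct in more than $k/2$ blocks with probability at most $2^k(2b)^{-k/2}=(b/2)^{-k/2}$. By Fano's inequality, a guess based on $y$ achieves this with probability at most

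$$\frac{I+\log2}{(k/2)\log(b/2)}\le\frac12.$$

Here we used $\log(b/2)\ge L/4$ and $L\ge32\log2$, which hold for large $p_0$. Round $\widetilde u$ to the nearest candidate in each block. A wrong block contributes at least $h^2\sigma_1L/2$ to $\|\widetilde u-u\|^2$. Hence $\|\widetilde u-u\|^2\ge kh^2\lambda^2/8$ with probability at least $1/2$. □

### Proof of Theorem 2

**Part 1: The noise term in (a).** Let $A$ attain $N$. Apply Lemma 3 with $k=\lfloor N/\lambda^2\rfloor$ and $t=\lambda/\sqrt m$. The definition of $N$ gives $kmt^\gamma\le q$ and $ktw(A)\le V$, so the arrays lie in $\Theta_\gamma(q,V)$. Also $kmt^2\ge N/2$.

**Part 2: The design term in (a).** Theorem 1.1 of [13] implies the following. For $0<\gamma\le1$ and $m<p$, the kernel of every real $m\times p$ matrix contains some $v\neq0$ with

$$\|v\|\ge c_\gamma\min\Big\{1,\frac{\log(ep/m)}m\Big\}^{1/\gamma-1/2}\Big(\sum_d|v_d|^\gamma\Big)^{1/\gamma}.$$

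Apply this to the submatrix $X_A$ of rows indexed by $A$, with $m=|A|$. Since $p\ge n^2$, we have $\log(ep/m)\ge L/3$. We obtain a unit vector $v\in\ker X_A$ with

$$\sum_d|v_d|^\gamma\le Ck_A^{1-\gamma/2},\qquad \sum_d|v_d|\le\Big(\sum_d|v_d|^\gamma\Big)^{1/(2-\gamma)}\le C\sqrt{k_A},$$

where the middle step is Hölder's inequality.

Let $\gamma>0$, let $t$ be the minimum appearing in $D$ for this $A$, and let $\phi\in\mathcal H$ have norm one. For small $c$, the array

$$\beta^i_d=c\sqrt{k_A}\,t\,v_d\,\mathbf 1_A(i)\,\phi$$

lies in $\Theta_\gamma(q,V)$. It has $Z\beta=0$ and $\|\beta\|^2=c^2k_Amt^2$. The data have the same law under $\beta$ and $-\beta$. So under one of them the estimator errs by at least $\|\beta\|$ with probability at least $1/2$. Maximizing over $A$ gives the term $D$.

For $\gamma=0$, let $m\le\sqrt{q/2}$. The Euclidean norm attains its maximum over $\{v\in\ker X_A:\sum|v_d|\le1\}$ at an extreme point $v$. The cited result with exponent one gives $\|v\|^2\ge c/k_A$. This $v$ has at most $m+1$ nonzero entries. Otherwise some nonzero $z$ on the same support would satisfy $X_Az=0$ and $\sum_d\operatorname{sgn}(v_d)z_d=0$, contradicting extremality.

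The array $\beta^i_d=(V/w(A))\,v_d\mathbf 1_A(i)\phi$ has at most $m(m+1)\le q$ nonzero entries and total variation at most $V$. It satisfies $Z\beta=0$ and $\|\beta\|^2\ge cV^2(m\wedge L)/w(A)^2$. If $w(A)=0$, any finite multiplier may be used instead. The same two-point argument applies. Taking the larger of the bounds from Parts 1 and 2 proves (a).

**Part 3: The upper bounds.** Let $B^2=tR^+$ with $t\ge1$, and choose $\alpha$ as in (b). Since $\min(\alpha_1^2,\alpha_1z)\le\alpha_1^{2-\gamma}z^\gamma$ for $z\ge0$, every member of $\Theta_\gamma(q,V)$ satisfies (3.2).

Fix $A$ and write $m=|A|$. Because $B^2\ge tN$, either $\alpha_1\ge\sqrt t\,\lambda/\sqrt m$ or $\alpha_2w(A)\ge t\lambda\sqrt m$. Hence

$$P_\alpha(\mathbf 1_A)\ge\sqrt t\,\lambda\sqrt m.$$

Let $\gamma>0$, and note that $m/k_A=m\wedge L$. Because $B^2\ge tD$, one of two inequalities holds. The first is $\alpha_2w(A)\ge\sqrt t\,B\sqrt{m\wedge L}$. The second is

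$$(\alpha_1/B)^{2-\gamma}=B^\gamma/q\ge t^{\gamma/2}(k_Am)^{-(2-\gamma)/2}.$$

In either case $P_\alpha(\mathbf 1_A)\ge t^{\gamma/4}B\sqrt{m\wedge L}$.

Let $\gamma=0$. If $m>2C_0\sqrt{qL}$, then $\alpha_1m\ge2C_0B\sqrt L\ge2C_0B\psi(m)$. Otherwise the definition of $\Gamma$ gives $\alpha_2w(A)\ge\sqrt t\,B\sqrt{m\wedge L}$.

Under (3.5), Lemma 1 gives $\bar\lambda^2\le65\lambda^2$, and $\psi(m)\le M\sqrt{m\wedge L}$. So (3.1) holds for a large constant $t$, which proves (b). Without (3.5) we still have $\bar\lambda^2\le33\ell\lambda^2$ and $\psi(m)^2\le M^2\ell(m\wedge L)$. For $\gamma=0$ the choice $t=C\ell$ then proves (c). □

### Proof of Theorem 3

**Part 1.** Put $\varphi(z)=\min(z^2,\tau^2)$ and $T(\Delta)=\sum_i\varphi(\|\Delta^i\|)$. For real arrays let $\widehat G(\Delta)=\sum_i\varphi((Z\Delta)_i)$ and $G=\mathbb E\widehat G$. Assumption 2 and the Paley–Zygmund inequality give $G\ge cT$. For $r>0$ define

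$$S_r=\sup\big\{|\widehat G(\Delta)-G(\Delta)|:\ G(\Delta)\le r,\ P_\alpha(\Delta)\le\sqrt{C_2}\,r\big\}.$$

The function $\varphi$ is $2\tau$-Lipschitz and vanishes at zero. Symmetrize, contract, and replace the Rademacher signs by Gaussian variables. Then apply Lemma 2 with $\mathcal H=\mathbb R$, $\Sigma=1$ and the admissible pair $\alpha/(C_2M\tau\sqrt{L+\varrho^2\ell})$. This yields $\mathbb ES_r\le Cr/\sqrt{C_2}$.

The summands lie in $[0,\tau^2]$, and their variances sum to at most $\tau^2r$. Talagrand's inequality for independent summands [23] gives

$$S_r\le2\mathbb ES_r+C(\tau\sqrt{ru}+\tau^2u)$$

with probability at least $1-e^{-u}$. For large $C_2$ it follows that $\mathbb P(S_r>r/4)\le e^{-cr/\tau^2}$. With $r_0=C\tau^2L$, the bound $S_r\le r/4$ therefore holds for all $r=2^jr_0$, $j\ge1$, with probability at least $1-e^{-L}$.

**Part 2.** Work on this event. If $\max\{G(\Delta),P_\alpha(\Delta)/\sqrt{C_2}\}>r_0$, use the dyadic $r$ for which this maximum lies in $(r/2,r]$. In all cases we obtain

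$$G(\Delta)\le2\|Z\Delta\|^2+P_\alpha(\Delta)/\sqrt{C_2}+r_0.$$

Hence

$$T(\Delta)\le C\{\|Z\Delta\|^2+P_\alpha(\Delta)+B^2\}.\tag{A.8}$$

For a functional array, apply (A.8) to $\Delta^\zeta$ and average over $\zeta$. Since $\mathbb E_\zeta\|(\Delta^\zeta)^i\|^4\le3\|\Delta^i\|^4$, Paley–Zygmund gives $\mathbb E_\zeta T(\Delta^\zeta)\ge cT(\Delta)$. So (A.8) holds on $\mathcal H^{np}$ with a larger constant.

**Part 3.** For large $C_2$, condition (3.6) suffices for the derivation of (A.7). The bound on the rows of $\beta^\star$ gives $U^2\le T(\Delta)$. Combining (A.7) and (A.8) yields $T(\Delta)\le C(B\sqrt{T(\Delta)}+B^2)$, so $T(\Delta)\le CB^2$. Then (A.7) bounds the remaining terms. Finally, each projected row is within $\min(\|\Delta^i\|,2\tau)$ of $\beta^{\star i}$. □
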